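# A sharp threshold of structural imbalance for opinion separation in growing trust–mistrust networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural balance guarantees polarization under DeGroot-type averaging when every relationship fits a division into two camps. We determine how many misfits a growing network can bear. A balanced group of founders polarizes. Each newcomer forms at least two and boundedly many ties to earlier agents, by uniform or linear preferential attachment, and each tie has the wrong sign independently with probability $p$. If $w_1,\dots,w_d$ are the weights of a newcomer's ties, the threshold is
$$p_c=\max_{1\le\alpha\le2}\frac{1-\mathbb E\sum_k w_k^\alpha}{2\alpha}$$
for all these attachment rules. For $0<p<p_c$, strict majorities of the two camps end on opposite sides as the network grows, and the rescaled opinions have a limit law. For $p_c<p\le1/2$, each camp splits evenly. Opinions weaken as a power of the order of arrival, with an exponent that stops increasing at $p_c$. Under an explicit condition, met by four or more equally weighted ties, the camps are still separated at $p_c$, so separation is lost in a jump. Otherwise the single value $p=p_c$ is left open. The results hold in discrete and in continuous time.

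## I. Introduction

People tend to adopt the views of those they trust and to oppose the views of those they mistrust. Structural balance theory [1] singles out the networks in which these tendencies never conflict: the agents form two camps, with trust inside each camp and mistrust across. Large signed networks that have been measured come close to this pattern but do not attain it [2]. A theory that explains polarization by balance must therefore say how much imbalance is harmless.

The standard convergence theorems treat balance as all or nothing. Altafini [3] combined signed graphs with DeGroot averaging [4] and proved that a strongly connected network containing mistrust polarizes if it is balanced and becomes neutral otherwise. Time-varying versions are given in [5], [6]. Xia, Cao and Johansson [7] replaced strong connectivity by a spanning tree. They showed that a balanced root group polarizes at values $\pm C$, that all other agents end in $[-|C|,|C|]$, and that the whole network polarizes if it is balanced; see also [8]. These results do not say on which side of zero the other agents end once some of their ties have the wrong sign.

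We answer this question for networks that grow from their root group. Newcomers listen only to earlier agents, have at least two and boundedly many ties, and make independent sign errors at rate $p$. The model covers uniform attachment and the Barabási–Albert rule [9]. We prove that the camps stay separated for $p<p_c$ and mix for $p>p_c$, where $p_c>0$ is explicit and depends only on the weights. Exact balance is thus unnecessary for separation, even when the root group has fixed size. For a large class of weights the threshold exceeds the value suggested by a variance calculation, and for these weights the transition is discontinuous.

Opinions on large random graphs have been described for nonnegative weights, either with stubborn agents [10], [11] or with a fixed weight on external signals [12]. The closest results for growing networks concern the broadcasting of one bit through random recursive trees [13] and, by noisy majority vote, through random recursive acyclic graphs [14]. In the majority model the state reduces to a single proportion. Under averaging, one must follow a whole distribution on a shrinking scale.

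Several ideas used below come from branching processes. The formula for $p_c$ reflects the competition between mean, variance and extreme paths found by Derrida, Evans and Speer for polymers with complex weights on trees [15]. Our auxiliary system is a kinetic equation of the type studied in [16], [17]. Survival at $p_c$ parallels the convergence of complex martingales at the boundary of their domain, proved by Kolesko and Meiners [18]. Those works rely on independent branches. Here all ancestries merge in the founders, and the conclusions concern the signs of the opinions in one realization of the network.

Section II gives a small example, and Section III defines the model. Section IV proves the results in discrete time, and Section V transfers them to continuous time. Section VI evaluates the threshold, and Section VII concludes. One longer proof is placed in the Appendix.

## II. Motivating example

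Let founders 1 and 2 belong to the positive camp and founder 3 to the negative camp, with final opinions $1,1,-1$. Three agents join, each weighting its ties equally.

- Agent 4, of the positive camp, trusts all three founders. Its tie to agent 3 makes the network unbalanced, but its final opinion $1/3$ is on the side of its camp.
- Agent 5, of the negative camp, trusts 3 and mistrusts 4. It ends at $-2/3$.
- Agent 6, of the positive camp, trusts 4 and, wrongly, 5. It ends at $-1/6$, on the other side.

Averaging absorbs some errors, but each error weakens an opinion and makes later errors more damaging.

Now let every newcomer choose $d$ earlier agents uniformly, with each tie wrong with probability $p$. Measured in the direction of its camp, the opinion of agent $n$ has mean of order $n^{-2p}$. Its second moment contains a term of order $n^{-(1-1/d)}$. Comparing the two suggests the threshold $(1-1/d)/4$. We shall see that this guess is correct for $d=2,3$ and too small for every $d\ge4$.

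## III. Problem formulation

The agents are $1,2,\dots$. Agent $j$ belongs to the camp $\chi_j\in\{+1,-1\}$. The labels are fixed arbitrarily, with both camps infinite.

The first $r\ge2$ agents are the *founders*. They listen only to each other, through a strongly connected graph whose edge signs are $\chi_i\chi_j$. By [3], [7], their opinions satisfy
$$x_j(t)\to\chi_jC,\qquad j\le r, \tag{1}$$
where $C\neq0$ for almost all initial opinions. We assume (1) with $C\ne0$ and use nothing else about the founders. In particular, their graph may switch as in [7, Theorem 3].

Fix $b\in(0,1]$, $p\in(0,1/2]$, and the law of a random weight vector $w=(w_1,\dots,w_d)$ with
$$2\le d\le D,\qquad w_k>0,\qquad \textstyle\sum_k w_k=1.$$
The length $d$ may be random, and $D$ is a constant. When $n$ agents are present, they have *popularities* that sum to $n$. Initially each founder has popularity 1. Agent $j=n+1$ joins as follows, using fresh independent randomness.

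1. It draws its weights $(w_{jk})_k$ from the law of $w$.
2. For each $k$, it draws a neighbor $J_{jk}\le n$ with probability proportional to popularity. Repetitions are allowed.
3. For each $k$, it draws $\eta_{jk}$, equal to $-1$ with probability $p$ and to $+1$ otherwise. Tie $k$ receives the sign $\chi_j\chi_{J_{jk}}\eta_{jk}$.
4. It receives popularity $b$, and each $J_{jk}$ gains $(1-b)w_{jk}$.

The choice $b=1$ gives uniform attachment. With fixed $d$, equal weights and $b=1/2$, a newcomer's popularity stays proportional to its degree, as in [9].

For $j>r$, put
$$\bar x_j(t)=\sum_k w_{jk}\,\chi_j\chi_{J_{jk}}\eta_{jk}\,x_{J_{jk}}(t).$$
The discrete-time model is
$$x_j(t+1)=(1-\gamma_j(t))x_j(t)+\gamma_j(t)\bar x_j(t), \tag{2}$$
where $0\le\gamma_j(t)<1$ and $\sum_t\gamma_j(t)=\infty$. The continuous-time model is
$$\dot x_j=-\gamma_j(t)(x_j-\bar x_j), \tag{3}$$
where $\gamma_j\ge0$ is locally integrable with infinite integral. Constant gains give the update rules of [7]. Varying gains allow late arrival and asynchronous updates. We write $x_j^*=\lim_{t\to\infty}x_j(t)$; these limits are shown to exist below.

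**Definition 1.** Let $\vartheta_N^+$ and $\vartheta_N^-$ be the fractions of the agents $j\le N$ in the positive and the negative camp, respectively, that have $x_j^*>0$. The camps *separate with margin* $q>0$ if $|\vartheta_N^+-\vartheta_N^-|\to q$ in probability as $N\to\infty$. They *mix* if both fractions tend to $1/2$ in probability.

Define
$$\varphi(\alpha)=\mathbb E\sum_kw_k^\alpha,\qquad F(\alpha)=\frac{1-\varphi(\alpha)}{\alpha},\qquad p_c=\frac12\max_{1\le\alpha\le2}F(\alpha). \tag{4}$$
The function $\alpha^2F'(\alpha)=\varphi(\alpha)-\alpha\varphi'(\alpha)-1$ is strictly decreasing, is positive at $\alpha=1$, and tends to $-1$. Hence $F$ increases up to a unique $\alpha_c>1$ and decreases afterwards. It follows that
$$2p_c=F(\min\{\alpha_c,2\}),\qquad 0<2p_c<1-\varphi(2).$$
Our aim is to show that $p_c$ divides separation from mixing.

## IV. Discrete-time model

**Proposition 1.** The limits $x_j^*$ of (2) exist. The numbers $z_j=\chi_jx_j^*/C$ satisfy
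$$z_j=1\quad(j\le r),\qquad z_j=\sum_kw_{jk}\eta_{jk}z_{J_{jk}}\quad(j>r). \tag{5}$$

*Proof.* If the agents before $j$ converge, then $\bar x_j(t)$ has a limit $\bar x_j^*$. The error $e=x_j-\bar x_j^*$ obeys $e(t+1)=(1-\gamma_j(t))e(t)+\gamma_j(t)o(1)$. It tends to zero because $\sum_t\gamma_j(t)=\infty$. Induction from (1) gives (5). $\Box$

Let $\mathcal F_n$ be the history of the network up to agent $n$. Let $\mu_n$ be the distribution of $z_1,\dots,z_n$ weighted by popularity, with mean $m_n$ and characteristic function $f_n$.

For a probability measure $\mu$, let $T\mu$ be the law of $\sum_kw_k\eta_k\xi_k$, where the $\xi_k$ are independent samples from $\mu$. On characteristic functions,
$$Tf(s)=\mathbb E_w\prod_k\big(\operatorname{Re}f(w_ks)+\mathrm i(1-2p)\operatorname{Im}f(w_ks)\big).$$
Given $\mathcal F_n$, the law of $z_{n+1}$ is $T\mu_n$. For any function $g$,
$$(n+1)\int g\,d\mu_{n+1}=n\int g\,d\mu_n+b\,g(z_{n+1})+(1-b)\sum_kw_{n+1,k}\,g(z_{J_{n+1,k}}). \tag{6}$$
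With $h_n=b/(n+1)$, this gives
$$\mathbb E[\mu_{n+1}\mid\mathcal F_n]=(1-h_n)\mu_n+h_nT\mu_n. \tag{7}$$

For complex numbers of modulus at most one, we shall use
$$\begin{aligned}
\Big|\prod_k\zeta_k-\prod_k\zeta_k'\Big|&\le\sum_k|\zeta_k-\zeta_k'|,\qquad \Big|\operatorname{Im}\prod_k\zeta_k\Big|\le\sum_k|\operatorname{Im}\zeta_k|,\\
1-\operatorname{Re}\prod_k\zeta_k&\le\sum_k(1-\operatorname{Re}\zeta_k)+\sum_{k<l}|\operatorname{Im}\zeta_k\operatorname{Im}\zeta_l|.
\end{aligned}\tag{8}$$
The first follows by telescoping. The second is the first with $\zeta_k'=\bar\zeta_k$. The third follows by induction from the second and from $1-xy\le(1-x)+(1-y)$ for $x,y\le1$.

Let $S$ be a fixed finite set of newcomers, and let $|g_j|\le1$. Orthogonality of martingale differences gives
$$\mathbb E\Big|\frac1{|S|}\sum_{j\in S}\Big(g_j(z_j)-\int g_j\,dT\mu_{j-1}\Big)\Big|^2\le\frac1{|S|}. \tag{9}$$
Limits in probability for $T\mu_n$ therefore pass to averages over each camp.

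For a parameter $\theta\in[0,1]$, set
$$a_n=\prod_{j=r}^{n-1}(1-\theta h_j),$$
which is asymptotic to a positive multiple of $n^{-b\theta}$. The letter $K$ denotes constants that may change from line to line and do not depend on $n$, $r$ or $s$.

The first lemma bounds the asymmetry of $\mu_n$. Let
$$u_n=\sup_{s\ne0}\frac{\mathbb E(\operatorname{Im}f_n(s))^2}{s^2},\qquad v_n=\mathbb E\int x^2d\mu_n.$$
Letting $s\to0$ shows that $\mathbb Em_n^2\le u_n$.

**Lemma 1.** Let $\theta\le\min\{2p,1-\varphi(2)\}$ and $B=2/\varphi(2)$. Suppose that the recursion (5) is started at a stage $\ell\ge r$ from arbitrary fixed values and popularities. Then, for $n\ge\ell$,
$$u_n\le e^{4B/\ell}(a_n/a_\ell)^2(u_\ell+Bv_\ell/\ell).$$
In particular, the original process satisfies $u_n\le e^{5B/r}a_n^2$.

*Proof.* Write $h=h_n$. By (8) and Minkowski's inequality,
$$\|\operatorname{Im}Tf_n(s)\|_2\le(1-2p)|s|\sqrt{u_n}.$$
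For $g(x)=\sin sx$, the last two terms of (6) have total modulus at most $|s|\sum_kw_{n+1,k}|z_{J_{n+1,k}}|$. The second moment of this bound is at most $s^2v_n$. Splitting into conditional mean and variance gives
$$u_{n+1}\le(1-2ph)^2u_n+\frac{v_n}{(n+1)^2}.$$
The second moment of $T\mu_n$ is
$$\varphi(2)\int x^2d\mu_n+(1-\varphi(2))(1-2p)^2m_n^2, \tag{10}$$
so $v_{n+1}\le(1-\theta h)v_n+hu_n$. With $y_n=v_n/n$, we obtain
$$u_{n+1}\le(1-\theta h)^2u_n+\frac{y_n}{n+1},\qquad y_{n+1}\le\frac{n(1-\theta h)}{n+1}y_n+\frac{u_n}{(n+1)^2}.$$
Since $1-\theta h\ge1/2$ and $1-b\theta\ge\varphi(2)$,
$$(1-\theta h)^2-\frac{n(1-\theta h)}{n+1}=\frac{(1-\theta h)(1-b\theta)}{n+1}\ge\frac1{B(n+1)}.$$
Therefore
$$u_{n+1}+By_{n+1}\le(1-\theta h)^2\Big(1+\frac{4B}{(n+1)^2}\Big)(u_n+By_n).$$
Iteration proves the first claim. The second follows from $u_r=v_r=1$. $\Box$

The next lemma bounds the size of the opinions.

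**Lemma 2.** Let $\theta\le2p$ and $1<\alpha<2$. Assume that either $\theta<F(\alpha)$, or $\alpha=\alpha_c$ and $\theta=F(\alpha_c)$. Then, for $y>0$ and all $s$,
$$\mathbb E\mu_n(|x|>ya_n)\le Ky^{-\alpha},\qquad \mathbb E\Big|f_n\Big(\frac s{a_n}\Big)-1-\frac{\mathrm is\,m_n}{a_n}\Big|\le K|s|^\alpha. \tag{11}$$

*Proof.* Put $\Delta_n(s)=\mathbb E(1-\operatorname{Re}f_n(s))$ for $s\ge0$. We first show that $\Delta_n(s)\le K(sa_n)^\alpha$. Lemma 1 applies because $\theta\le2p_c$. Together with (7) and (8), it gives a constant $K_1$ such that, with $h=h_n$,
$$\Delta_{n+1}(s)\le(1-h)\Delta_n(s)+h\,\mathbb E\sum_k\Delta_n(w_ks)+K_1h\min\{1,s^2a_n^2\}. \tag{12}$$

*Case 1: $\theta<F(\alpha)$.* Choose $A\ge2$ with $A\alpha(F(\alpha)-\theta)\ge K_1$. The bound $\Delta_n(s)\le A(sa_n)^\alpha$ holds at $n=r$. If it holds at $n$, then
$$\Delta_{n+1}(s)\le\big(A(1-\alpha F(\alpha)h)+K_1h\big)(sa_n)^\alpha\le A(1-\alpha\theta h)(sa_n)^\alpha\le A(sa_{n+1})^\alpha.$$

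*Case 2: $\alpha=\alpha_c$ and $\theta=F(\alpha_c)$.* Here $\theta>F(2)$. Let $G(y)=y^\alpha-y^2$, and define $y_0$ by $y_0^{2-\alpha}=1/2$. Then $y^\alpha/2\le G(y)\le y^\alpha$ on $[0,y_0]$. We claim that, for a large constant $A$,
$$\Delta_n(s)\le AG(sa_n)\qquad\text{whenever }sa_n\le y_0.$$

Choose $n_0$ so that $\theta^2h_n\le\theta-F(2)$ for $n\ge n_0$. For $r\le n\le\max\{r,n_0\}$, the claim follows from $\Delta_n(s)\le s^2/2$ and $a_n\ge1/n_0$.

For the induction step, put $y=sa_n$ and $y'=(1-\theta h)y$, and suppose that $y'\le y_0$. If $y>y_0$, then $y'\ge y_0/2$, so $AG(y')\ge2\ge\Delta_{n+1}(s)$ for large $A$. If $y\le y_0$, then (12) gives
$$\Delta_{n+1}(s)\le A(1-\alpha\theta h)y^\alpha-A(1-2F(2)h)y^2+K_1hy^2.$$
This is at most $AG(y')$ once $A(\theta-F(2))\ge K_1$. The claim follows. For $sa_n>y_0$, we use $\Delta_n\le2$.

In both cases, the truncation inequality $\mu(|x|\ge2/\delta)\le\delta^{-1}\int_{-\delta}^\delta(1-\operatorname{Re}f)$ now gives the first bound in (11). The second follows by integrating $|e^{\mathrm iy}-1-\mathrm iy|\le2\min\{y^2,|y|\}$ against that tail bound, using $1<\alpha<2$. $\Box$

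We next introduce an auxiliary branching system. It starts with one particle of weight 1. Each particle lives for an exponential time of mean one. A particle of weight $W$ is then replaced by particles of weights $Ww_k\eta_k$, drawn afresh.

Let $W_v$ be the weights present at time $\tau$. Define $\Phi_\tau\mu$ as the law of $\sum_vW_v\xi_v$, where the $\xi_v$ are independent samples from $\mu$. The branching property makes $\Phi_\tau$ a semigroup. Conditioning on the first split gives
$$\Phi_\tau f=e^{-\tau}f+\int_0^\tau e^{-y}\,T\Phi_{\tau-y}f\,dy, \tag{13}$$
so $g_\tau=\Phi_\tau f$ solves $\partial_\tau g_\tau=Tg_\tau-g_\tau$. By (7), the network is a stochastic approximation of this equation, with elapsed time
$$\tau(m,n)=\sum_{j=m}^{n-1}h_j=b\log(n/m)+O(1/m).$$

**Lemma 3.** For $r\le m\le n$,
$$\sup_s\mathbb E\big[|f_n(s)-\Phi_{\tau(m,n)}f_m(s)|^2\,\big|\,\mathcal F_m\big]\le\frac Km\Big(\frac nm\Big)^{2D}.$$

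*Proof.* Call the left side $e_n^2$, and let $g_\tau=\Phi_\tau f_m$. By (8), $T$ increases suprema over $s$ of differences, or of their $L^2$ norms, by a factor of at most $D$. Since $|\partial_\tau g_\tau|\le2$, it follows that
$$|g_{\tau+h}-(1-h)g_\tau-hTg_\tau|\le(D+1)h^2.$$
By (6), the conditional variance of $f_{n+1}(s)$ is at most $(n+1)^{-2}$. Using (7) and $e_n\le2$, we get
$$e_{n+1}^2\le\big((1+Dh_n)e_n+(D+1)h_n^2\big)^2+\frac1{(n+1)^2}\le(1+Dh_n)^2e_n^2+\frac K{(n+1)^2}.$$
Now iterate from $e_m=0$. $\Box$

Put $Z_\tau(\alpha)=\sum_v|W_v|^\alpha$. Its mean is $e^{-\alpha F(\alpha)\tau}$, and $e^{\alpha F(\alpha)\tau}Z_\tau(\alpha)$ is a nonnegative martingale.

**Lemma 4.** The limit of this martingale is almost surely positive if $1\le\alpha<\alpha_c$, and almost surely zero if $\alpha=\alpha_c$. Moreover, almost surely,
$$\liminf_{\tau\to\infty}\tau^{-1}\log Z_\tau(2)\ge-4p_c. \tag{14}$$

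*Proof.* We use Biggins' theorem [19], [20]. Consider a supercritical branching random walk for which $L(\alpha)=\log\mathbb EZ_1(\alpha)$ is finite near $\alpha$ and $\mathbb EZ_1(\alpha)\log^+Z_1(\alpha)<\infty$. The theorem states that the limit of $e^{-kL(\alpha)}Z_k(\alpha)$ is almost surely positive on survival if $\alpha L'(\alpha)<L(\alpha)$, and is zero otherwise.

At integer times our system is such a walk. It always survives, $L=\varphi-1$, and $Z_1(\alpha)\le1$ for $\alpha\ge1$. The condition $\alpha L'<L$ is exactly $\alpha<\alpha_c$. This proves the first statement, and also (14) when $\alpha_c>2$.

If $\alpha_c\le2$, take $1<\alpha<\alpha'<\alpha_c$. Since $\log Z_\tau(\cdot)$ is convex, the left side of (14) is at least
$$L(\alpha')+(2-\alpha')\frac{L(\alpha')-L(\alpha)}{\alpha'-\alpha}.$$
As $\alpha,\alpha'\uparrow\alpha_c$, this tends to $2L(\alpha_c)/\alpha_c=-4p_c$. $\Box$

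Opinions can cancel exactly, so we must also rule out that neutral agents take over. From now on, $c=1/(4D)$.

**Lemma 5.** Almost surely, $\pi_n:=\mu_n(x\ne0)\ge c$ for infinitely many $n$.

*Proof.* A newcomer with exactly one tie to a nonzero value has a nonzero value. When $\pi_n<c$, this has conditional probability at least $2\pi_n(1-D\pi_n)\ge\frac32\pi_n$. By (6), the increments of $n\pi_n$ lie in $[0,1]$, and their conditional mean is then at least $(1+b/2)\pi_n$. The founders ensure that $\pi_n\ge r/n$.

Suppose that $\pi_n<c$ for all large $n$. A sum of adapted variables in $[0,1]$ is almost surely asymptotic to the sum of their conditional means whenever the latter diverges [21]. Hence $P_n=\sum_{j=r}^{n-1}\pi_j$ eventually satisfies
$$n(P_{n+1}-P_n)\ge(1+b/3)P_n.$$
Thus $P_n$ grows at least like $n^{1+b/3}$, which contradicts $P_n\le n$. $\Box$

### A. The imbalance does not exceed the threshold

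In this subsection $\theta=2p$, so $a_n$ is of order $n^{-2bp}$.

**Theorem 1.** Consider (2) on the network of Section III. Assume that $0<p<p_c$, or that $p=p_c$ and $\alpha_c<2$. Then there are a random number $M$, determined by the network, and an independent random variable $X$ with the following properties.

(a) In each camp, the empirical law of $\chi_jx_j^*/(Ca_j)$, $r<j\le N$, converges weakly in probability to the law of $MX$ given $M$.

(b) $M\ne0$ almost surely, and $\mathbb P(M>0)\ge e^{-10/(r\varphi(2))}$.

(c) The law of $X$ depends only on $p$ and on the law of $w$. It has a density and mean $1-2p$, and $\mathbb P(X>0)>1/2$.

(d) If $4p<1-\varphi(2)$, then
$$\mathbb P(X>0)\ge1-\frac{4p\,\varphi(2)}{(1-4p)(1-\varphi(2))}.$$

Consequently, the camps separate with margin $q=2\mathbb P(X>0)-1>0$.

*Proof.* Choose $\alpha\in(1,2)$ with $F(\alpha)>2p$ if $p<p_c$, and take $\alpha=\alpha_c$ if $p=p_c$. Then Lemma 2 applies. By (7), $M_n=m_n/a_n$ is a martingale of mean one. By Lemma 1, it converges almost surely and in $L^2$ to a limit $M$ with $\mathbb EM^2\le e^{5B/r}$.

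*Step 1: the limit law.* Define the semigroup $S_\tau f(s)=\Phi_\tau f(e^{2p\tau}s)$. Suppose that two possibly random characteristic functions satisfy $\mathbb E|f(s)-g(s)|\le K|s|^\alpha$ for all $s$. Conditioning on the branching system and using (8), we get
$$\mathbb E|S_\tau f(s)-S_\tau g(s)|\le\mathbb E\min\{2,K|s|^\alpha e^{2p\alpha\tau}Z_\tau(\alpha)\}. \tag{15}$$
The right side tends to zero as $\tau\to\infty$, locally uniformly in $s$. For $p<p_c$ this follows from the mean of $Z_\tau(\alpha)$. For $p=p_c$ it follows from Lemma 4.

Let $\psi_0(s)=e^{\mathrm is}$ and $\psi_\tau=S_\tau\psi_0$. Apply Lemma 3 with $m=r$ and $n=\lfloor re^{\tau/b}\rfloor$, and let $r\to\infty$. This gives $\mathbb Ef_n(s/a_n)\to\psi_\tau(s)$. The constant in (11) does not depend on $r$, so
$$|\psi_\tau(s)-1-\mathrm is|\le K|s|^\alpha\qquad\text{for all }\tau. \tag{16}$$
Apply (15) to $f=\psi_{\tau'}$ and $g=\psi_0$. It shows that $\psi_{\tau+\tau'}-\psi_\tau\to0$ uniformly in $\tau'$. Hence $\psi_\tau$ converges locally uniformly to the characteristic function $\psi$ of a random variable $Y$. By (16) and the truncation inequality, $Y$ is integrable and $\mathbb EY=1$.

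Let $X$ have characteristic function $T\psi$. Rescaling (13) and passing to the limit gives $\psi(s)=\int_0^\infty e^{-y}T\psi(e^{2py}s)\,dy$. In other words,
$$X\overset d=\sum_kw_k\eta_kY_k,\qquad Y\overset d=U^{-2p}X, \tag{17}$$
where $U$ is uniform on $(0,1)$ and independent of $X$, and the $Y_k$ are independent copies of $Y$. In particular, $\mathbb EX=1-2p$.

*Step 2: convergence in the network.* Now $r$ is fixed again. Take $m=\lceil n/\log n\rceil$ and $\tau=\tau(m,n)$, so that $m,\tau\to\infty$. Put $\tilde f_m(s)=f_m(s/a_m)$. By (11) and the bound on $\mathbb EM_m^2$,
$$\mathbb E|\tilde f_m(s)-e^{\mathrm isM_m}|\le K|s|^\alpha.$$
Let $s'=se^{-2p\tau}a_m/a_n$, which tends to $s$. Lemma 3 and (15) give
$$f_n(s/a_n)=S_\tau\tilde f_m(s')+o(1)=\psi_\tau(M_ms')+o(1)=\psi(Ms)+o(1),$$
with errors tending to zero in $L^1$. By (8) and dominated convergence, $Tf_n(s/a_n)\to T\psi(Ms)$ in $L^1$.

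By (9), the empirical characteristic function of $z_j/a_{j-1}$ over either camp has the same limit for every $s$. Since $a_j/a_{j-1}\to1$, the continuity theorem proves (a).

*Step 3: the factor $M$ does not vanish.* Fix $n$ and put $\ell=n+1$. Let $\eta$, $w_1$ and $J$ be the error variable, weight and neighbor of the first tie of agent $\ell$.

On the same network, run (5) from the values $0$ at agents $1,\dots,n$ and $1$ at agent $\ell$. Let $I$ be the limit of the corresponding martingale. This process has $m_\ell=v_\ell=b/\ell$ and $u_\ell=(b/\ell)^2$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbb P(I\ne0\mid\mathcal F_\ell)\ge\frac{\mathbb E[I\mid\mathcal F_\ell]^2}{\mathbb E[I^2\mid\mathcal F_\ell]}\ge c_0:=\frac{b\,e^{-4B}}{b+B}.$$

The recursion is linear, and popularities do not depend on signs. Therefore
$$M=M'+\eta\,w_1z_JI,$$
where $M'$ and $w_1z_JI$ are functions of the variables other than $\eta$. When $z_JI\neq0$, at most one value of $\eta$ makes $M$ vanish. Each value has probability at least $p$, so
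$$\mathbb P(M\ne0\mid\mathcal F_n)\ge p\,c_0\,\pi_n.$$
The left side converges almost surely to the indicator of $\{M\ne0\}$. By Lemma 5, this indicator equals one. Finally, $\mathbb P(M>0)\ge(\mathbb EM)^2/\mathbb EM^2\ge e^{-5B/r}$. This proves (b).

*Step 4: the sign of $X$.* By (17), the law of $Y$ is absolutely continuous away from zero. Hence $X=0$ almost surely forces all $Y_k=0$. It follows that
$$\mathbb P(Y=0)=\mathbb P(X=0)\le\mathbb P(Y=0)^2.$$
Since $\mathbb EY=1$, this probability is zero, so $Y$ and $X$ have densities.

The support of $X$ contains some $y>0$. By (17), the support of $V=\eta Y$ contains both $[y,\infty)$ and $(-\infty,-y]$. Because $d\ge2$, the support of $X$ is the whole line. The same then holds for $Y$ and $V$.

Say that a random variable *leans right* if it stochastically dominates its negative. This property is preserved by positive scaling, independent sums, mixtures and weak limits. It is also preserved by multiplication by an independent $\eta$, since that operation mixes a law with its symmetrization. Induction over the branching tree shows that $\sum_vW_v$ leans right. Hence so do $Y$ and $V$.

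We can therefore couple $V$ with a copy $\tilde V$ of $-V$ so that $\tilde V\le V$. As $\mathbb EV>0$, there are numbers $\beta<\beta'$ with $\mathbb P(\tilde V<\beta<\beta'<V)>0$. Take independent copies of this pair, and put $X=\sum_kw_kV_k$ and $\tilde X=\sum_kw_k\tilde V_k$. Then $\tilde X\le X$, and $\tilde X$ has the law of $-X$. By full support, with positive probability
$$\tilde V_1<\beta<\beta'<V_1\qquad\text{and}\qquad -w_1\beta'<\sum_{k\ge2}w_kV_k<-w_1\beta.$$
On this event $\tilde X<0<X$. Thus $\mathbb P(X>0)>\mathbb P(\tilde X>0)=\mathbb P(X<0)$, which proves (c).

For (d), let $v(\tau)=\mathbb E(\sum_vW_v)^2$. As in (10),
$$v'=-(1-\varphi(2))v+(1-\varphi(2))(1-2p)^2e^{-4p\tau}.$$
Solving this equation and using Fatou's lemma gives
$$\mathbb EY^2\le\frac{(1-\varphi(2))(1-2p)^2}{1-\varphi(2)-4p}.$$
By (17), $\mathbb EX^2=(1-4p)\mathbb EY^2$. Now (d) follows from $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$.

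By (a)–(c), the fraction of each camp with $\operatorname{sgn}x_j^*=\chi_j\operatorname{sgn}(CM)$ tends to $\mathbb P(X>0)$, and the fraction with $x_j^*=0$ tends to zero. This gives the stated margin. $\Box$

**Remark 1.** The sign of $M$ decides which camp takes which side. On $\{M<0\}$, the majority of each camp opposes its own founders. By (b), this has probability $O(1/r)$. Enlarging the root group thus secures the orientation, but it changes neither the threshold nor the margin.

### B. The imbalance exceeds the threshold

Lemma 1 shows that the asymmetry of the opinions decays quickly. To prove mixing, we must show that their spread decays more slowly. Let
$$Q(\mu;\sigma)=\sup_y\mu([y,y+\sigma])$$
be the concentration function. The following lemma is proved in the Appendix.

**Lemma 6.** For every $p\in(0,1/2]$ and every $\lambda>2p_c$, we have $Q(\mu_n;n^{-b\lambda})\to0$ in probability.

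**Theorem 2.** Consider (2) on the network of Section III, with $p_c<p\le1/2$. Then the camps mix. Moreover, for every $\delta>0$, the fraction of the agents $j\le N$ satisfying
$$j^{-2bp_c-\delta}\le|x_j^*/C|\le j^{-2bp_c+\delta} \tag{18}$$
tends to one in probability.

*Proof.* Choose $2p_c<\lambda<\theta\le\min\{2p,1-\varphi(2)\}$, and put $\sigma_n=n^{-b\lambda}$. Condition on a newcomer's weights, its signs, and all its neighbors except the first. For every fixed $R>0$, this gives
$$T\mu_n(|x|\le R\sigma_n)\le\mathbb E_w\min\{1,\lceil2R/w_1\rceil Q(\mu_n;\sigma_n)\}\to0 \tag{19}$$
in probability, by Lemma 6.

Next use $\arctan y=\int_0^\infty e^{-s}s^{-1}\sin(sy)\,ds$ and the bound $\|\operatorname{Im}Tf_n(s)\|_2\le|s|\sqrt{u_n}$. Lemma 1 gives
$$\mathbb E\Big|\int\arctan(x/\sigma_n)\,dT\mu_n\Big|\le\frac{\sqrt{u_n}}{\sigma_n}=O(n^{-b(\theta-\lambda)})\to0.$$
For $|x|>R\sigma_n$, the numbers $\operatorname{sgn}x$ and $\frac2\pi\arctan(x/\sigma_n)$ differ by at most $1/R$. Together with (19), this shows that $\int\operatorname{sgn}x\,dT\mu_n\to0$ and $T\mu_n(\{0\})\to0$ in probability. Hence $T\mu_n(x>0)$ and $T\mu_n(x<0)$ both tend to $1/2$. By (9), the camps mix.

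The lower bound in (18) follows from (19) and (9), with $\lambda$ close to $2p_c$. For the upper bound, apply Lemma 2 with $\theta<2p_c$ close to $2p_c$ and with $\alpha\in(1,2)$ such that $F(\alpha)>\theta$. Then use $T\mu_n(|x|>y)\le D\mu_n(|x|>y)$ and (9). $\Box$

**Remark 2.** For $p\ne p_c$, Theorems 1 and 2 show that a typical agent $j$ has an opinion of size $|C|\,j^{-2b\min\{p,p_c\}+o(1)}$. In these networks most opinions therefore lie near the center of the interval found in [7], and separation concerns their sides. The transition cannot be seen in the mean, since $\mathbb Ez_{n+1}=(1-2p)\prod_{j=r}^{n-1}(1-2ph_j)$ for every $p$.

## V. Continuous-time model

**Theorem 3.** Theorems 1 and 2 hold, under the same assumptions, with (3) in place of (2).

*Proof.* Let $\Gamma_j(t)=\int_0^t\gamma_j(s)\,ds$. Variation of constants gives
$$x_j(t)=e^{-\Gamma_j(t)}x_j(0)+\int_0^t\gamma_j(s)e^{\Gamma_j(s)-\Gamma_j(t)}\bar x_j(s)\,ds.$$
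Since $\Gamma_j(t)\to\infty$, convergence of $\bar x_j$ implies convergence of $x_j$ to the same limit. Induction from (1) gives (5). That recursion is the only property of the dynamics used in Section IV. $\Box$

## VI. Illustrative examples

Let every newcomer have $d$ equally weighted ties, so that $\varphi(\alpha)=d^{1-\alpha}$. Then $\alpha_c=y/\ln d$, where $y>0$ solves $(1+y)e^{-y}=1/d$. The condition $\alpha_c<2$ reads $1+2\ln d<d$, which holds exactly for $d\ge4$. Hence
$$p_c=\frac{d-1}{4d}\quad(d=2,3),\qquad p_c=\frac{\ln d}{2(1+y)}\quad(d\ge4).$$
These formulas give the following values.

| $d$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\alpha_c$ | 2.42 | 2.08 | 1.94 | 1.86 | 1.69 | 1.44 |
| $p_c$ | $1/8$ | $1/6$ | 0.188 | 0.201 | 0.235 | 0.301 |

The variance guess of Section II never exceeds $1/4$, whereas $p_c\to1/2$ as $d\to\infty$. For fixed $d$, convexity gives $\varphi(\alpha)\ge d^{1-\alpha}$ for $\alpha\ge1$, so equal weights tolerate the most imbalance.

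Take $d=10$ and let one tie in ten have the wrong sign. By Theorem 1(d), in the limit at least $25/27$ of one camp ends on one side, and at least $25/27$ of the other camp ends on the opposite side. The margin remains positive for every $p$ up to and including $p_c\approx0.235$. For every $p\in(p_c,1/2]$, each camp is divided evenly. These statements hold under both uniform and Barabási–Albert attachment.

## VII. Conclusion

In the growing networks considered here, a fixed balanced group separates an arbitrarily large population along the lines of its camps, although a positive fraction of the ties contradict those camps. The tolerable fraction is given by (4), and beyond it the camps mix. When $\alpha_c<2$, the margin drops from a positive value to zero at the threshold, even though the update rule is linear.

The case $p=p_c$ with $\alpha_c\ge2$ is not settled here. The proofs also rely on newcomers never influencing earlier agents and on the sign errors being independent. It would be valuable to know how much feedback among the newcomers a positive threshold can survive.

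## Appendix

*Proof of Lemma 6.* Fix $2p_c<\lambda_1<\lambda_2<\lambda_3<\lambda$, and recall that $c=1/(4D)$.

*Step 1: the branching system spreads opinions out.* Define
$$\omega(\tau)=\sup\big\{Q(\Phi_\tau\mu;\sigma e^{-\lambda_3\tau}):\ \sigma>0,\ \mu(|x|\ge\sigma)\ge c\big\}.$$
We show that $\omega(\tau)\to0$. By scaling, take $\sigma=1$.

By (14), for large $\tau$, with probability at least $1/2$ the first split has occurred and $Z_\tau(2)\ge e^{-2\lambda_1\tau}$. Condition on an unsigned tree with these properties.

Each living particle received its own independent sign at birth. Generate this sign by declaring the particle *free* with probability $2p$. A free particle gets a fair sign, and any other particle gets $+1$.

The sum of $W_v^2$ over the free particles with $|\xi_v|\ge1$ is at most $Z_\tau(2)$ and has mean at least $2pcZ_\tau(2)$. It is therefore at least $pcZ_\tau(2)$ with probability at least $pc$. On that event, for large $\tau$,
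$$A^2:=\sum_{v\text{ free}}W_v^2\xi_v^2>e^{-2\lambda_2\tau}.$$

Given everything except the fair signs, $\sum_vW_v\xi_v$ is a constant plus a symmetric sum $S$ with $\mathbb ES^2=A^2$ and $\mathbb ES^4\le3A^4$. By the Paley–Zygmund inequality, each of the events $S\ge A/2$ and $S\le-A/2$ has probability at least $3/32$. An interval of length less than $A$ misses one of them. Hence, uniformly in $\mu$ and for large $\tau$,
$$Q(\Phi_\tau\mu;e^{-\lambda_2\tau})\le1-c_1,\qquad c_1=3pc/64. \tag{20}$$

The Kolmogorov–Rogozin inequality [22] states that, for independent variables $\xi_i$ and an absolute constant $K_0$,
$$Q\Big(\sum_i\xi_i;\sigma\Big)\le K_0\Big(\sum_i\big(1-Q(\xi_i;\sigma)\big)\Big)^{-1/2}.$$
Fix $\tau_0$, write $\Phi_\tau\mu=\Phi_{\tau_0}\Phi_{\tau-\tau_0}\mu$, and condition on the $\nu(\tau_0)$ particles alive at time $\tau_0$. With probability tending to one as $\tau\to\infty$, all their weights satisfy $|W_v|e^{-\lambda_2(\tau-\tau_0)}\ge e^{-\lambda_3\tau}$. By (20),
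$$\limsup_{\tau\to\infty}\omega(\tau)\le K_0c_1^{-1/2}\,\mathbb E\,\nu(\tau_0)^{-1/2}.$$
Since $\nu(\tau_0)\to\infty$ almost surely as $\tau_0\to\infty$, we conclude that $\omega(\tau)\to0$.

*Step 2: one stretch of growth.* Let $\mathcal N$ be a standard normal variable. For a measure $\mu$ with characteristic function $f$, put
$$H_\sigma(\mu)=\iint e^{-(x-y)^2/(2\sigma^2)}\,d\mu(x)\,d\mu(y)=\mathbb E_{\mathcal N}|f(\mathcal N/\sigma)|^2.$$
Restricting the integral to one interval of length $\sigma$ gives $Q(\mu;\sigma)^2\le2H_\sigma(\mu)$. Covering the line by such intervals gives $H_\sigma(\mu)\le4Q(\mu;\sigma)$.

Let $m\le n\le m^{1+c}$. Suppose that $\sigma>0$ is $\mathcal F_m$-measurable and $\mu_m(|x|\ge\sigma)\ge c$. Put $\tau=\tau(m,n)$ and $\sigma'=\sigma e^{-\lambda_3\tau}$. Then
$$Q(\mu_n;\sigma')^2\le8\omega(\tau)+\mathcal E,\qquad \mathbb E[\mathcal E\mid\mathcal F_m]\le Km^{-1/4}, \tag{21}$$
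where $\mathcal E=4\mathbb E_{\mathcal N}|(f_n-\Phi_\tau f_m)(\mathcal N/\sigma')|$ and the last bound comes from Lemma 3.

If $\tau$ is large enough that $8\omega(\tau)\le1/32$, Markov's inequality gives $Q(\mu_n;\sigma')\le1/4$ with conditional probability at least $1-Km^{-1/4}$. In that case $\mu_n(|x|\ge\sigma')\ge1/2\ge c$, so the hypothesis holds again at $n$ with $\sigma'$ in place of $\sigma$.

*Step 3: iteration.* Fix a large integer $n_*$. Let $\ell_0$ be the first $n\ge n_*$ with $\pi_n\ge c$. This stopping time is finite by Lemma 5. Let $\sigma_0$ be the least nonzero $|z_j|$ with $j\le\ell_0$, and condition on $\mathcal F_{\ell_0}$.

Define $\ell_{i+1}=\lceil\ell_i^{1+c/3}\rceil$. For large $n$, find $k$ with $\ell_k\le n<\ell_{k+1}$, and replace $\ell_k$ by $n$. Since $(1+c/3)^2<1+c$ and $n_*$ is large, the resulting sequence satisfies
$$\ell_i^{1+c/3}\le\ell_{i+1}\le\ell_i^{1+c},\qquad 0\le i<k.$$
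Apply Step 2 to each stretch in turn. Except with probability at most $K\sum_i\ell_i^{-1/4}\le Kn_*^{-1/4}$, its hypothesis holds at $\ell_{k-1}$ with $\sigma=\sigma_0e^{-\lambda_3\tau(\ell_0,\ell_{k-1})}$.

As $n\to\infty$, both $\ell_{k-1}$ and $\tau(\ell_{k-1},n)$ tend to infinity. Thus the bound on $Q^2$ in (21) for the last stretch tends to zero in mean. Its scale satisfies
$$\sigma_0e^{-\lambda_3\tau(\ell_0,n)}\ge\sigma_0n^{-b\lambda_3}\ge n^{-b\lambda}$$
for large $n$. Removing the conditioning, we obtain
$$\limsup_{n\to\infty}\mathbb E\,Q(\mu_n;n^{-b\lambda})^2\le Kn_*^{-1/4}.$$
Letting $n_*\to\infty$ completes the proof. $\Box$
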